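# Sharp Volume Bounds for the Shadows and Slices of Integrator Reach Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddad and Halder computed the volume of the set that a single-input integrator with bounded control can reach from a point. We show that their formula is one equality case of two sharp inequalities. The first bounds from below the volume of every full-rank linear image (shadow) of this set, in terms of one minor of the output matrix. It extends the Korkine–Zolotarev inequality from one polynomial to determinants of polynomials. The second bounds from above the volume of every affine slice, measured in the slice's pivot coordinates. We find all cases of equality in both. We also show that computing the volume of a general shadow is #P-hard. Finally, among banks of undamped oscillators with distinct frequencies, normalized gains and a common bounded control, the integrator gives the least possible long-time volume of reachable positions.

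## I. Introduction

Consider the chain of integrators

$$\dot x_1=u,\qquad \dot x_n=x_{n-1}\quad(2\le n\le d),\qquad |u|\le\mu,\tag{1}$$

and let $\mathcal R\subset\mathbb R^d$ be the set of states reachable from the origin at time $t>0$. Any other initial state only translates $\mathcal R$. We number the states so that $x_n$ is the $n$-fold integral of $u$, which reverses the order used in [1].

Haddad and Halder [1] found the volume and the diameter of $\mathcal R$. They later reduced the volume to a finite product and allowed several box-constrained inputs [2]. We ask how far the volume formula extends to the *shadows* $C\mathcal R$, where $C$ is a $k\times d$ matrix, and to the *slices* $\mathcal R\cap\mathcal L$, where $\mathcal L$ is an affine $k$-plane. There are two reasons to ask.

*First*, the formula in [1] is meant as ground truth for reachability algorithms. Specifications often concern a few outputs, or impose terminal equality constraints, and the relevant set is then a shadow or a slice.

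*Second*, the method of [1] depends on a Vandermonde determinant, which keeps its sign when the time instants are ordered. For a general output, or for an oscillatory system, the corresponding determinant changes sign. An integral representation of the volume is available for single-input linear systems [3], and limiting support functions are known for oscillators [4]. Neither identifies the smallest volume.

Our answers involve a single expression. For a $k$-element set $\Lambda\subset\{1,\dots,d\}$, put

$$V(\Lambda):=c_k\prod_{n\in\Lambda}\frac{4\mu\,(t/4)^n}{(n-1)!},\qquad c_k:=\prod_{i=0}^{k-1}\int_{-1}^1(1-a^2)^i\,da.\tag{2}$$

The volume in [1], [2] equals $V(\{1,\dots,d\})$. With suitable normalization, $V(\Lambda)$ is a lower bound for all shadows with pivot set $\Lambda$ (Theorem 1) and an upper bound for all slices with pivot set $\Lambda$ (Theorem 2). Extremal shadows correspond to two families of arithmetic progressions. Extremal slices are governed by a condition from the theory of Arf semigroups.

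Our tools are classical. The case $k=1$ of Theorem 1 is due to Korkine and Zolotarev [5]. Writing a bounded function as the argument of an analytic function is the Akhiezer–Krein approach to Markov's moment problem [6]. The recursion below is Schur's [7], and Peherstorfer [8] used this circle of ideas to describe $L^1$-extremal polynomials. Computing a volume from a triangular Jacobian is familiar from canonical moments [9]. We apply the recursion to an arbitrary sparse list of frequencies and determine when the resulting controls fill the whole shadow or slice. To our knowledge, the inequalities for general pivot sets and the two classifications are new.

Section II constructs the controls. Section III states the results on shadows, slices and oscillators, with examples. Section IV concludes, and the proofs are in the Appendix.

## II. Support Functions and Schur Parameters

### A. Preliminaries

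Write $h_{\mathcal K}$ for the support function of a compact convex set $\mathcal K\subset\mathbb R^k$. If $h_{\mathcal K}(y)=\int_0^t|\langle y,\gamma(s)\rangle|\,ds$ with $\gamma$ continuous, the volume formula for zonoids [10, Sec. 5.3] gives

$$\operatorname{vol}\mathcal K=\frac{2^k}{k!}\int_{[0,t]^k}\big|\det(\gamma(s_1),\dots,\gamma(s_k))\big|\,ds.\tag{3}$$

For real $\theta$ and $\lambda$, write $z^\lambda:=e^{i\lambda\theta}$. A uniform limit $\varphi$ of finite linear combinations of such functions is *almost periodic*. It has a mean

$$\mathsf M(\varphi):=\lim_{T\to\infty}\frac1T\int_0^T\varphi(\theta)\,d\theta.$$

If $\varphi\ge0$ and $\mathsf M(\varphi)=0$, then $\varphi\equiv0$ [11].

A *sine sum* is a finite real combination of functions $\sin\lambda\theta$ with $\lambda>0$. Given $0<\omega_1<\dots<\omega_k$, call $g=(g_1,\dots,g_k)$ a *monic sine system* if each $g_j-\sin\omega_j\theta$ is a sine sum with frequencies below $\omega_j$. Define the compact convex set $\mathcal K(g)$ by

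$$h_{\mathcal K(g)}(y)=\mathsf M|\langle y,g\rangle|.$$

### B. Chebyshev Coordinates for the Integrator Reach Set

By [1],

$$h_{\mathcal R}(y)=\mu\int_0^t|\langle y,\xi(s)\rangle|\,ds,\qquad \xi_n(s)=\frac{s^{n-1}}{(n-1)!}.$$

Substitute $s=t(1+\cos\theta)/2$. The function $s^{n-1}\sin\theta$ equals $(t/4)^{n-1}\sin n\theta$ plus sines of lower integer frequency. Hence

$$\mathcal R=E\,\mathcal K_d,\qquad \mathcal K_d:=\mathcal K(\sin\theta,\dots,\sin d\theta),\tag{4}$$

where $E$ is lower triangular with $E_{nn}=2\pi\mu(t/4)^n/(n-1)!$. Consequently,

$$V(\Lambda)=v_k\prod_{n\in\Lambda}E_{nn},\qquad v_k:=(2/\pi)^kc_k.\tag{5}$$

We call $w:=E^{-1}x$ the *Chebyshev coordinates*. With $U_{n-1}(\cos\theta)=\sin n\theta/\sin\theta$, the state reached by the control $u$ has

$$w_n=\frac{2}{\pi\mu t}\int_0^tU_{n-1}(2s/t-1)\,u(t-s)\,ds.$$

### C. A Triangular Family of Controls

Fix a monic sine system $g$, and set $\omega_0=0$. For $a\in Q:=(-1,1)^k$, define

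$$f_{k+1}:=0,\qquad f_j:=z^{\omega_j-\omega_{j-1}}\,\frac{a_j+f_{j+1}}{1+a_jf_{j+1}}\quad(j=k,\dots,1),\tag{6}$$

$$u_a:=\frac4\pi\operatorname{Im}\operatorname{artanh}f_1,\qquad \Phi(a):=\mathsf M(u_a\,g).\tag{7}$$

The function $\operatorname{artanh}$ maps the unit disc onto the strip $|\operatorname{Im}\zeta|<\pi/4$, so $|u_a|<1$. The next two results are proved in Appendices A and B.

**Proposition 1 (A subset of fixed volume).** The map $\Phi:Q\to\mathcal K(g)$ is smooth, and

$$\Phi_j(a)=\Phi_j(a_1,\dots,a_{j-1},0,\dots,0)+\frac2\pi\,a_j\prod_{i<j}(1-a_i^2).\tag{8}$$

It is a diffeomorphism onto an open set of volume $v_k$. In particular, $\operatorname{vol}\mathcal K(g)\ge v_k$.

**Proposition 2 (Rigidity).** The following are equivalent.

(i) $\operatorname{vol}\mathcal K(g)=v_k$.

(ii) The $g_j$ span the same space as the functions $\sin\omega_j\theta$, and $\omega_j=\omega_1+(j-1)\delta$ for all $j$, where $\delta\in\{\omega_1,2\omega_1\}$.

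(iii) $\Phi(Q)$ is the interior of $\mathcal K(g)$.

## III. Volumes of Shadows and Slices

### A. Shadows

Let $C\in\mathbb R^{k\times d}$ have rank $k$. Its *pivot set* $\Lambda$ consists of those $n$ for which column $n$ is not in the span of the later columns. This set has $k$ elements, and the corresponding submatrix $C_\Lambda$ is invertible. The following is proved in Appendix C.

**Theorem 1 (Lower bound for shadows).** For every $C$ of rank $k$ with pivot set $\Lambda$,

$$\operatorname{vol}(C\mathcal R)\ \ge\ |\det C_\Lambda|\,V(\Lambda).\tag{9}$$

Equality holds if and only if $Cx$ is an invertible linear function of $(w_n)_{n\in\Lambda}$ and, for some integer $m\ge1$,

$$\Lambda=\{m,2m,\dots,km\}\quad\text{or}\quad\Lambda=\{m,3m,\dots,(2k-1)m\}.$$

For every $\Lambda$, the output $(w_n)_{n\in\Lambda}$ has volume less than $(\pi/2)^{k/2}$ times the bound (9).

Thus no lower bound that depends on $C$ only through $\Lambda$ and $\det C_\Lambda$ can improve (9) by more than $\sqrt{\pi/2}\approx1.253$ per dimension.

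**Remark 1.** By (3), inequality (9) says that monic real polynomials $p_1,\dots,p_k$ of distinct degrees $m_1,\dots,m_k$ satisfy

$$\int_{[-1,1]^k}\big|\det(p_j(s_i))\big|\,ds\ \ge\ k!\,c_k\,2^{-(m_1+\dots+m_k)}.$$

For $k=1$ this is the inequality $\int_{-1}^1|p|\ge2^{1-\deg p}$ of [5].

To illustrate, $c_1,\dots,c_4$ are $2$, $8/3$, $128/45$ and $4096/1575$. Taking $C=I$ with $d=2,3,4$ gives $2\mu^2t^3/3$, $\mu^3t^6/45$ and $\mu^4t^{10}/18900$, the values found in [1].

Next take $d=3$ and the outputs $(x_1,\ x_3+\beta x_2)$. Here $\Lambda=\{1,3\}$, so the area is at least $\mu^2t^4/12$ for every $\beta$. Formula (3) gives $\mu^2t^4/3$ at $\beta=0$, and exactly $\mu^2t^4/12$ at $\beta=-t/2$.

An efficiently computable identity for all outputs should not be expected (proof in Appendix D).

**Proposition 3 (Hardness).** Let $\mu=t=1$. Given $k$, $d$ and an integer matrix $C$, computing $\operatorname{vol}(C\mathcal R)$ to within $1/4$ is #P-hard.

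### B. Slices

Let $\mathcal L\subset\mathbb R^d$ be an affine $k$-plane, $k\ge1$. Its *pivot set* $\Lambda$ consists of those $n$ for which $x_n$, restricted to $\mathcal L$, is not an affine function of $x_1,\dots,x_{n-1}$. The functions $(x_n)_{n\in\Lambda}$ are coordinates on $\mathcal L$. Let $\operatorname{vol}_\Lambda$ be Lebesgue measure in these coordinates. The following is proved in Appendix E.

**Theorem 2 (Upper bound for slices).** For every affine $k$-plane $\mathcal L$ with pivot set $\Lambda$,

$$\operatorname{vol}_\Lambda(\mathcal R\cap\mathcal L)\ \le\ V(\Lambda).\tag{10}$$

For $k\ge2$, equality holds if and only if $\mathcal L=\{x:\ w_l=0\text{ for all }l\notin\Lambda\}$ and

$$p+q\pm r\ \in\ \Lambda\cup\{d+1,d+2,\dots\}\quad\text{for all }p\ge q\ge r\text{ in }\Lambda\text{ and both signs}.\tag{11}$$

For $\Lambda=\{n\}$, equality holds if and only if $\mathcal L$ passes through the two states reached by $u(t-s)=\pm\mu\operatorname{sign}U_{n-1}(2s/t-1)$.

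**Remark 2.** A numerical semigroup closed under $p+q-r$ for $p\ge q\ge r$ is called an *Arf semigroup* [12]. Its elements in $\{1,\dots,d\}$ satisfy (11). Extremal slices therefore need not come from progressions. One example is $\Lambda=\{4,6,8,9\}$ with $d=9$.

For $\Lambda=\{1\}$, the extremal slice is the chord that realizes the diameter in [1]. For $d=3$, the plane $x_1=0$ has $\Lambda=\{2,3\}$ and satisfies the equality conditions, so its slice has area $\mu^2t^5/48$. No plane in $\mathbb R^3$ with $\Lambda=\{1,2\}$ attains (10), since $1+1+1\notin\Lambda$.

### C. Oscillators

Propositions 1 and 2 allow arbitrary real frequencies. Consider

$$\ddot y_j+\omega_j^2y_j=\omega_ju,\qquad |u|\le\mu,\qquad 0<\omega_1<\dots<\omega_k,$$

started from rest. Let $\mathcal P(t)\subset\mathbb R^k$ be the set of position vectors reachable at time $t$. The following is proved in Appendix F.

**Theorem 3 (The integrator is extremal).** The limit $\nu(\omega):=\lim_{t\to\infty}(\mu t)^{-k}\operatorname{vol}\mathcal P(t)$ exists, and

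$$v_k\ \le\ \nu(\omega)\ <\ (\pi/2)^{k/2}\,v_k.\tag{12}$$

The lower bound is attained exactly when $\omega$ is proportional to $(1,2,\dots,k)$ or to $(1,3,\dots,2k-1)$. In the first case, $\mathcal P(t)/(\mu t)$ converges to $\mathcal K_k$, the integrator reach set in Chebyshev coordinates. Along any sequence of rationally independent frequency vectors with $k\to\infty$, we have $(\nu(\omega)/v_k)^{1/k}\to\sqrt{\pi/2}$.

## IV. Conclusions

The integrator volume formula extends to all shadows as a lower bound and to all slices as an upper bound. We determined exactly when each bound is an identity. For every pivot set, the shadow bound is within $\sqrt{\pi/2}$ per dimension of the best possible one. We have not determined the exact infimum for pivot sets outside the two extremal families.

## Appendix

### A. Proof of Proposition 1

Since $|u_a|\le1$, we have $\langle y,\Phi(a)\rangle\le\mathsf M|\langle y,g\rangle|$ for all $y$. Hence $\Phi(a)\in\mathcal K(g)$. The value $u_a(\theta)$ is a smooth function of $a$ and of the point $(z^{\omega_j-\omega_{j-1}})_j$ of a compact torus, so $\Phi$ is smooth.

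Let $\mathcal A$ be the uniform closure of the real linear combinations of the $z^\lambda$ with $\lambda\ge0$. It is an algebra on which $\mathsf M$ is multiplicative. For $G\in\mathcal A$ and $0<\lambda\le\omega$,

$$\mathsf M\big(\operatorname{Im}(z^\omega G)\sin\lambda\theta\big)=\begin{cases}0,&\lambda<\omega,\\ \mathsf M(G)/2,&\lambda=\omega.\end{cases}\tag{13}$$

Both facts are immediate for finite sums and pass to uniform limits. By (6) and the geometric series, each $f_j$ lies in $\mathcal A$, has supremum norm below $1$, and has mean zero.

Fix $j$, and let $\tilde f_i$ be the functions (6) for $\tilde a=(a_1,\dots,a_{j-1},0,\dots,0)$. Then $\tilde f_j=0$, and for $i<j$,

$$f_i-\tilde f_i=z^{\omega_i-\omega_{i-1}}\,\frac{(1-a_i^2)(f_{i+1}-\tilde f_{i+1})}{(1+a_if_{i+1})(1+a_i\tilde f_{i+1})}.$$

Iterating gives $f_1-\tilde f_1=z^{\omega_j}G$, where $G\in\mathcal A$ and $\mathsf M(G)=a_j\prod_{i<j}(1-a_i^2)$.

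The power series of $\operatorname{artanh}$ gives

$$\operatorname{artanh}f_1-\operatorname{artanh}\tilde f_1=(f_1-\tilde f_1)H,\qquad H\in\mathcal A,\quad\mathsf M(H)=1.$$

Thus $u_a-u_{\tilde a}=(4/\pi)\operatorname{Im}(z^{\omega_j}GH)$, and (13) yields (8).

By (8), $\Phi$ is injective and its Jacobian is triangular, with determinant $(2/\pi)^k\prod_i(1-a_i^2)^{k-i}>0$. The integral of this determinant over $Q$ is $v_k$. ∎

### B. Proof of Proposition 2

We first identify the limiting controls at the boundary of $Q$. Fix $j$, a vector $a'\in(-1,1)^{j-1}$, and $\varepsilon=\pm1$. Define

$$D_j:=1,\qquad D_i:=D_{i+1}+\varepsilon a'_i\,z^{\omega_j-\omega_i}\,\overline{D_{i+1}}\quad(i=j-1,\dots,1),$$

$$q:=\varepsilon\operatorname{Im}\big(z^{\omega_j}\overline{D_1}^{\,2}\big).\tag{14}$$

**Lemma 1.** The function $q-\varepsilon\sin\omega_j\theta$ is a sine sum with frequencies below $\omega_j$. If $a\in Q$ has $a_i=0$ for $i>j$ and tends to $(a',\varepsilon,0,\dots,0)$, then $|q|u_a\to q$ and $qu_a\to|q|$ uniformly on $\mathbb R$.

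*Proof.* By downward induction, $D_i$ has real coefficients, constant term $1$, and frequencies in $[0,\omega_j-\omega_i]$. Hence $z^{\omega_j}\overline{D_1}^{\,2}$ has frequencies in $[2\omega_1-\omega_j,\omega_j]$, with coefficient $1$ at $\omega_j$. This proves the first claim.

For $i\le j$, the $f_i$ converge uniformly to functions $f_i^*$ of modulus one, and $f_j^*=\varepsilon z^{\omega_j-\omega_{j-1}}$. For real $\alpha$ and $|\zeta|=1$ we have $\alpha+\zeta=\zeta\,\overline{(1+\alpha\zeta)}$. Downward induction in (6) therefore gives, for $i<j$,

$$D_i=D_{i+1}(1+a_i'f_{i+1}^*)\ne0,\qquad f_i^*=\varepsilon z^{\omega_j-\omega_{i-1}}\,\overline{D_i}/D_i.$$

In particular, $q=|D_1|^2\operatorname{Im}f_1^*$.

The function $(4/\pi)\operatorname{Im}\operatorname{artanh}\zeta$ is continuous on the closed disc with $\pm1$ removed, and equals $\operatorname{sign}\operatorname{Im}\zeta$ on the circle. So for each $\eta>0$, $u_a\to\operatorname{sign}q$ uniformly on the set where $|\operatorname{Im}f_1^*|\ge\eta$. Off that set, $|q|\le\eta\sup|D_1|^2$. Both limits follow. ∎

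We now prove the equivalences.

**(iii) ⇒ (i).** This follows from Proposition 1.

**(ii) ⇒ (iii).** The set $\Phi(Q)$ is a nonempty open subset of the connected set $\operatorname{int}\mathcal K(g)$. It suffices to show that every boundary point $w$ of $\Phi(Q)$ lies on $\partial\mathcal K(g)$.

Write $w=\lim\Phi(a^{(m)})$ with $a^{(m)}\to a^*\in\partial Q$. Let $j$ be the first index with $|a_j^*|=1$, and form $q$ from $a'=(a_1^*,\dots,a_{j-1}^*)$ and $\varepsilon=a_j^*$.

The frequencies of $D_1$ are multiples of $\delta$, so those of $z^{\omega_j}\overline{D_1}^{\,2}$ lie in $\omega_1+\delta\mathbb Z$. This set is symmetric about zero, and its least positive element is $\omega_1$. Hence $q$ is a combination of $\sin\omega_1\theta,\dots,\sin\omega_j\theta$. By (ii), $q=\langle y,g\rangle$ for some $y\ne0$ supported on the first $j$ coordinates.

By (8), $\langle y,\Phi(a^{(m)})\rangle$ is unchanged if the entries of $a^{(m)}$ beyond the $j$-th are set to zero. Lemma 1 then gives $\langle y,w\rangle=\mathsf M|q|=h_{\mathcal K(g)}(y)$, so $w\in\partial\mathcal K(g)$.

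**(i) ⇒ (ii).** Let $\mathcal S$ be the span of the $g_i$. Fix $j$, take $\varepsilon=1$, and take $a'$ so small that $\sup|q-\sin\omega_j\theta|<1$. We claim that $q\in\mathcal S$.

By (i), $\Phi(Q)$ is dense in $\mathcal K(g)$. Let $T_j$ be the projection of $\Phi(Q)$ onto the first $j$ coordinates. Its closure $\overline{T_j}$ is then the projection of $\mathcal K(g)$.

By (8), $T_j$ is the region strictly between two continuous graphs over the open set $T_{j-1}$; for $j=1$ it is an interval. As $a_j\uparrow1$, the projection of $\Phi(a',a_j,0,\dots,0)$ tends to a point of the upper graph. The points directly above it are outside $\overline{T_j}$, so it is a boundary point of this convex set.

A supporting hyperplane at that point gives a nonzero $p=\sum_{i\le j}y_ig_i$ such that

$$\mathsf M(|p|-pu_a)\to0.$$

The integrand is nonnegative. Multiplying it by the bounded function $|q|$ and using Lemma 1 gives $\mathsf M(|pq|-pq)=0$. Hence $pq\ge0$ on $\mathbb R$, and $p$ vanishes wherever $q$ changes sign.

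The function $q$ changes sign between any two consecutive extrema of $\sin\omega_j\theta$. So $p-y_jq$ has at least $2\omega_j\rho/\pi-O(1)$ zeros in $[-\rho,\rho]$. It is also a sine sum with frequencies at most some $\omega'<\omega_j$, and is therefore $O(e^{\omega'|\operatorname{Im}\theta|})$ in the complex plane. If it were nonzero, Jensen's formula would give

$$\int_1^R\frac{N(\rho)}{\rho}\,d\rho\le\frac{2\omega'}{\pi}R+O(\log R),$$

where $N(\rho)$ counts its zeros in $|\theta|\le\rho$. This contradicts the count of real zeros. Thus $p=y_jq$ with $y_j\ne0$, which proves the claim.

Since $q$ is a polynomial in $a'$, all its coefficients lie in $\mathcal S$. We use three of them.

1. The constant coefficient is $\sin\omega_j\theta$. As $j$ is arbitrary, $\mathcal S$ is the span of these $k$ sines.

2. Let $j=2$ and $\delta:=\omega_2-\omega_1$. Then $D_1=1+a_1'z^\delta$, and the coefficient of $(a_1')^2$ in $q$ is $\sin(\omega_1-\delta)\theta$. Since $|\omega_1-\delta|<\omega_2$, we get $|\omega_1-\delta|\in\{0,\omega_1\}$. Hence $\delta\in\{\omega_1,2\omega_1\}$.

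3. Let $j\ge3$ and $a'=(\alpha,\beta,0,\dots,0)$. Then
$$D_1=1+\alpha z^{\omega_j-\omega_1}+\beta z^{\omega_j-\omega_2}+\alpha\beta z^\delta.$$
The coefficient of $\alpha\beta$ in $q$ is $2\sin(\omega_j-\delta)\theta+2\sin(\omega_1+\omega_2-\omega_j)\theta$. Since $|\omega_1+\omega_2-\omega_j|<\omega_j-\delta$, the two terms do not cancel. Thus $\omega_j-\delta\in\{\omega_1,\dots,\omega_{j-1}\}$.

If $\omega_1,\dots,\omega_{j-1}$ form a progression with difference $\delta$, item 3 forces $\omega_j=\omega_{j-1}+\delta$. Induction gives (ii). ∎

### C. Proof of Theorem 1

Let $\Lambda=\{n_1<\dots<n_k\}$. By row reduction, $C=GC'$, where $G$ is invertible and the last nonzero entry in row $j$ of $C'$ is $1/E_{n_jn_j}$, in column $n_j$. Since $E$ is lower triangular,

$$g:=C'E\,(\sin\theta,\dots,\sin d\theta)^\top$$

is a monic sine system with frequencies $n_1,\dots,n_k$. By (4), $C\mathcal R=G\,\mathcal K(g)$. Also $|\det G|=|\det C_\Lambda|\prod_{n\in\Lambda}E_{nn}$. Propositions 1 and 2, together with (5), give (9) and its equality cases.

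For the last assertion, take $g=(\sin\omega_j\theta)_j$ with any distinct positive frequencies. Let $\mathcal Z_T$ have support function $T^{-1}\int_0^T|\langle y,g\rangle|\,d\theta$. These support functions converge to $h_{\mathcal K(g)}$, so $\mathcal Z_T\to\mathcal K(g)$ in the Hausdorff metric and the volumes converge.

By (3), the Cauchy–Schwarz inequality and the integral Cauchy–Binet formula,

$$\operatorname{vol}\mathcal Z_T\le\frac{2^k}{\sqrt{k!}}\,\det\Big(\frac1T\int_0^Tgg^\top d\theta\Big)^{1/2}.$$

The matrix tends to $I/2$. Hence $\operatorname{vol}\mathcal K(g)\le\prod_{j=1}^k\sqrt{2/j}$. On the other hand, strict log-convexity of $\Gamma$ gives

$$v_k=\prod_{j=1}^k\frac{2\,\Gamma(j)}{\sqrt\pi\,\Gamma(j+\frac12)}>\prod_{j=1}^k\frac2{\sqrt{\pi j}}.\tag{15}$$

Therefore

$$\operatorname{vol}\mathcal K(\sin\omega_1\theta,\dots,\sin\omega_k\theta)<(\pi/2)^{k/2}v_k.\tag{16}$$

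Taking $\omega_j=n_j$ completes the proof. ∎

### D. Proof of Proposition 3

Computing the volume of a zonotope $\mathcal Z=\sum_{i=1}^N[-1,1]\gamma_i$ with generators $\gamma_i\in\mathbb Z^k$ is #P-hard [13]. This volume is an integer of polynomial bit length.

For an integer $r\ge1$, put $n=(N+1)r$ and

$$\beta_i(s):=(n+1)\binom n{ir}s^{ir}(1-s)^{n-ir}.$$

Each $\beta_i$ is a probability density on $[0,1]$. Let $J_i$ be the interval of length $1/(N+1)$ centered at $i/(N+1)$. Hoeffding's inequality gives $\beta_i(s)\le(n+1)\exp\big(-2n(s-ir/n)^2\big)$. So the mass of $\beta_i$ outside $J_i$ is at most $\eta:=(n+1)e^{-r/(2N+2)}$.

Take $d=n+1$, and define the integer matrix $C$ by $C\xi=\sum_i\beta_i\gamma_i$. The $J_i$ have disjoint interiors, so the triangle inequality gives

$$(1-2\eta)\sum_i|\langle y,\gamma_i\rangle|\ \le\ \int_0^1|\langle y,C\xi(s)\rangle|\,ds\ \le\ \sum_i|\langle y,\gamma_i\rangle|.$$

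For $\eta<1/2$ this says $(1-2\eta)\mathcal Z\subset C\mathcal R\subset\mathcal Z$. A polynomially large $r$ makes the two volumes differ by less than $1/4$, and $C$ then has polynomial size. Rounding an approximation of $\operatorname{vol}(C\mathcal R)$ recovers $\operatorname{vol}\mathcal Z$. ∎

### E. Proof of Theorem 2

The triangular change of variables $x=Ew$ preserves the pivot set and scales $\operatorname{vol}_\Lambda$ by $\prod_{n\in\Lambda}E_{nn}$. We may therefore work with $\mathcal K_d$ and prove the bound $v_k$.

Write $\Lambda=\{n_1<\dots<n_k\}$. The plane $\mathcal L$ is given by equations

$$w_l=\lambda_l(w_\Lambda)\qquad(l\notin\Lambda),\tag{17}$$

where $\lambda_l$ is affine and involves only the pivots smaller than $l$. Let $\Phi$ be the map (7) for $(\sin\theta,\dots,\sin d\theta)$. By Proposition 2, it is a diffeomorphism from $(-1,1)^d$ onto $\operatorname{int}\mathcal K_d$.

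**1) The inequality.** A supporting hyperplane touches $\mathcal K_d$ at a single point, because the maximizing control is unique almost everywhere. So if $\mathcal L$ misses the interior, the slice has measure zero. Otherwise the slice has the same measure as $\mathcal L\cap\operatorname{int}\mathcal K_d$.

Given $b=a_\Lambda\in(-1,1)^k$, equations (8) and (17) determine the remaining $a_l$ successively. Each is a smooth function of the $b_j$ with $n_j<l$, as long as the earlier parameters lie in $(-1,1)$. Let $\Omega$ be the open set of $b$ for which all of them do.

The map $b\mapsto w_\Lambda$ is a triangular parametrization of $\mathcal L\cap\operatorname{int}\mathcal K_d$ by $\Omega$. Hence

$$\operatorname{vol}_\Lambda(\mathcal K_d\cap\mathcal L)=\Big(\frac2\pi\Big)^k\int_\Omega\prod_{j=1}^k\prod_{l<n_j}(1-a_l^2)\,db\ \le\ v_k.\tag{18}$$

For the last step, drop the factors with $l\notin\Lambda$ and enlarge $\Omega$ to the cube.

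**2) Equality for $k=1$.** On $\mathcal K_d$, the coordinate $w_n$ ranges over $[-2/\pi,2/\pi]$, an interval of length $v_1$. Its endpoints are attained only by the normalized controls $\pm\operatorname{sign}\sin n\theta$. These controls have $w_l=0$ for $l<n$, so the line through the two states has pivot set $\{n\}$. This proves the assertion for $k=1$. From now on, $k\ge2$.

**3) Power series.** For integer frequencies, $\mathsf M(u_a\sin l\theta)$ is $2/\pi$ times the coefficient of $z^l$ in $\operatorname{artanh}f_1$. With $F_j:=z^{\omega_{j-1}}f_j$, we have $F_1=f_1$, and (6) becomes

$$F_j=a_jz^{\omega_j}+(1-a_j^2)\,F_{j+1}\sum_{r\ge0}\big(-a_jz^{-\omega_j}F_{j+1}\big)^r.\tag{19}$$

So $\Phi$ is a polynomial map. When some $a_j=\pm1$, its value does not depend on the later parameters.

Let $\Psi(b):=\Phi(a)$, where $a_\Lambda=b$ and all other $a_l$ are zero. It is computed from (19) with frequencies $n_j$ and parameters $b_j$. Put $S_j:=\sum_{i\ge j}b_iz^{n_i}$. Up to terms of degree at least five in $b$,

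$$\operatorname{artanh}F_1=S_1+\tfrac13S_1^3-\sum_j\big(b_j^2S_{j+1}+b_jz^{-n_j}S_{j+1}^2\big).\tag{20}$$

Put $l^*:=2n_k-n_{k-1}$. Downward induction in (19) shows three things about the terms of $F_j$:

- all have $z$-degree at least $n_j$;
- those divisible by $b_k$ have $z$-degree at least $n_k$;
- those divisible by $b_k^2$ have $z$-degree at least $l^*$.

Indeed, a product term in (19) has degree $e_0+\sum_{i=1}^r(e_i-n_j)$, where each $e_i>n_j$ is an exponent of $F_{j+1}$. This is at least every $e_i$, and at least $e_i+e_{i'}-n_j$ for $i\ne i'$. The same bounds hold for powers of $F_1$. Thus $\Psi_l$ is affine in $b_k$ whenever $l<l^*$.

**4) Sufficiency.** Suppose (11) holds. Then $\Sigma:=\Lambda\cup\{d+1,d+2,\dots\}$ is closed under $p+q\pm r$ for $p\ge q\ge r$. By (19) and closure under $p+q-r$, all exponents of each $F_j$ lie in $\Sigma$. By closure under $p+q+r$, so do those of every odd power of $F_1$.

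Hence $\Psi_l\equiv0$ for $l\notin\Lambda$. The slice by the plane $\{w_l=0,\ l\notin\Lambda\}$ therefore contains $\Psi((-1,1)^k)$, which has measure $v_k$ by Proposition 1.

**5) Necessity.** Suppose equality holds in (18). Then $\Omega$ is dense in the cube, and $a_l=0$ on $\Omega$ for every nonpivot $l<n_k$. For $l\notin\Lambda$, define the polynomial

$$\Delta_l(b):=\Psi_l(b)-\lambda_l(\Psi_\Lambda(b)).$$

For $l<n_k$, it vanishes on $\Omega$ and hence identically.

For $l>n_k$, it vanishes when $b_k=\pm1$. To see this, approach such a point $b$ of the closed cube from within $\Omega$, and pass to a subsequence along which the full parameter vectors converge. By step 3, the value of $\Phi$ at the limit does not depend on the parameters after $a_{n_k}$. It therefore equals $\Psi(b)$, and so $\Psi(b)\in\mathcal L$.

We next show that $d<l^*$. Suppose not. Write $m=n_{k-1}$ and $n=n_k$, and restrict to $b=(0,\dots,0,\alpha,\beta)$. Then

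$$F_1=\alpha z^m+(1-\alpha^2)\beta z^n-\alpha(1-\alpha^2)\beta^2z^{l^*}+O(z^{l^*+1}).$$

In the higher powers of $F_1$, terms divisible by $\beta^2$ have degree above $2n>l^*$. So $\Delta_{l^*}$ is quadratic in $\beta$ with leading coefficient $-(2/\pi)\alpha(1-\alpha^2)$. As it vanishes at $\beta=\pm1$,

$$\Delta_{l^*}=\frac2\pi\,\alpha(1-\alpha^2)(1-\beta^2).\tag{21}$$

At $\alpha=0$ we have $\Psi_{l^*}=0$, since $n<l^*<2n$. Thus (21) shows that $\lambda_{l^*}$ has no constant term and no $w_n$ term. At $\beta=0$, it follows that $\lambda_{l^*}(\Psi_\Lambda)$ is a constant multiple of $\alpha$. The coefficient of $\alpha^3$ in $\Delta_{l^*}$ then comes from $\operatorname{artanh}(\alpha z^m)$ alone, and is nonnegative. In (21) it is $-2/\pi$, a contradiction.

So $d<l^*$, and every $\Delta_l$ with $l>n_k$ is affine in $b_k$. Since it vanishes at $b_k=\pm1$, it vanishes identically. Thus $\Delta_l\equiv0$ for all $l\notin\Lambda$.

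Comparing constant and linear terms, using (20), gives $\lambda_l=0$. Hence $\mathcal L$ is the stated plane and $\Psi_l\equiv0$ for all $l\notin\Lambda$.

Finally, let $i\ge j\ge r$. In (20), the monomial $b_ib_jb_r$ has a nonzero coefficient at $z^{n_i+n_j+n_r}$. If $j>r$, it also has one at $z^{n_i+n_j-n_r}$. If $j=r$, the latter exponent is $n_i\in\Lambda$. Each of these exponents must therefore lie in $\Lambda$ or exceed $d$, which is (11). ∎

### F. Proof of Theorem 3

We have $y_j(t)=\int_0^t\sin(\omega_js)\,u(t-s)\,ds$. So $\mathcal P(t)/(\mu t)$ is the set $\mathcal Z_t$ of Appendix C for $g=(\sin\omega_j\theta)_j$, and $\nu(\omega)=\operatorname{vol}\mathcal K(g)$. Propositions 1 and 2 and inequality (16) give (12) and its equality cases. Rescaling $\theta$ does not change means, so $\mathcal K(g)=\mathcal K_k$ when $\omega_j=j\omega_1$.

Now let the frequencies be rationally independent, and let $\zeta_1,\dots,\zeta_k$ be independent and uniform on the unit circle. Weyl equidistribution and rotation invariance give

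$$h_{\mathcal K(g)}(y)=\mathbb E\Big|\operatorname{Im}\sum_jy_j\zeta_j\Big|=\frac2\pi\,\mathbb E\Big|\sum_jy_j\zeta_j\Big|.$$

Sawa's inequality [14] states that $\mathbb E|\sum_jy_j\zeta_j|\ge(\sqrt\pi/2)\|y\|_2$. So $\mathcal K(g)$ contains the ball of radius $1/\sqrt\pi$, and $\nu(\omega)\ge1/\Gamma(1+k/2)$.

By Stirling's formula, the $k$-th root of this bound is asymptotic to $\sqrt{2e/k}$. The product formula in (15) gives $v_k^{1/k}\sim2\sqrt{e/(\pi k)}$. The ratio tends to $\sqrt{\pi/2}$, which matches the upper bound in (12). ∎
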